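# Dirichlet processes via balanced reinforced urns: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Trippa, Bulla and Petrone showed that, if a reinforced urn process on a countable space is recurrent and its urn compositions are balanced, then the last states of its blocks are exchangeable and their de Finetti measure is a Dirichlet process. A shorter proof of this theorem is given, under the same hypotheses. The known reversal identity for closed paths is applied to several blocks at once, and a single inequality then identifies all the finite-dimensional laws. The only outside results needed are the existence of the Dirichlet process and the formula for its moments.

**Keywords** Dirichlet process · Exchangeability · Reinforced urn processes · Time reversal

## 1 Introduction

A Dirichlet process on a countable set $S$, with parameter a finite nonzero measure $\nu$, is a random probability measure $D$ whose masses on each finite partition $A_1,\dots,A_r$ have the Dirichlet distribution with parameters $\nu(A_1),\dots,\nu(A_r)$ (Ferguson 1973). A null parameter corresponds to an a.s. null mass. If $k(s)$, $s\in S$, are nonnegative integers with finite sum $k$, the Dirichlet integral gives

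$$
E\Big[\prod_{s} D(s)^{k(s)}\Big]=\frac{\prod_s \nu(s)^{[k(s)]}}{\nu(S)^{[k]}}, \tag{1}
$$

where $u^{[k]}=u(u+1)\cdots(u+k-1)$ and $u^{[0]}=1$.

Muliere et al. (2000) introduced reinforced urn processes (RUPs), which are random walks driven by a Pólya urn at each state. A recurrent RUP splits into blocks at its returns to the initial state. Trippa et al. (2011, Theorem 2) proved that the last states of these blocks are a sample from a Dirichlet process, provided that the initial weight entering each state equals the weight leaving it. Their proof represents the RUP as a mixture of Markov chains and finds the law of the first of these last states by time reversal. It then passes from each block to the next, using conjugacy and the fact that the posterior weights are again balanced.

The same reversal is a basic tool for random walks in Dirichlet environment. Sabot (2011) showed that, on a finite strongly connected graph with balanced weights, the time reversal of a Dirichlet environment is again Dirichlet. Shorter proofs are due to Sabot and Tournier (2011, 2017). The second of these compares joint moments of cycle weights, and it is followed by a derivation of the beta law for the probability of returning through a given edge. Tournier (2015, Lemma 1) states the reversal identity directly for the reinforced walk, and applies it to the first return on a finite graph.

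We give a direct proof of the theorem of Trippa et al. (2011) for every recurrent balanced RUP on a countable space. The auxiliary Dirichlet matrix with transposed parameters and the reversal identity come from the works just cited, and no novelty is claimed for them. The simplification lies in their use. Applied to $n$ blocks together, they bound the joint law of the last states from above by the law of a sample from a Dirichlet process. Two probability distributions, one of which dominates the other, are equal. This replaces all the remaining steps of the earlier arguments.

Section 2 fixes the notation. In Sect. 3 the theorem is stated, its mechanism is illustrated on an example, and the proof is compared with the earlier ones. Section 4 contains some remarks on the hypotheses. The complete proof is in the Appendix.

## 2 Reinforced urn processes

We use the definition of Muliere et al. (2000).

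**Definition 1** Suppose that the following are given:

1. a countable set of states $S$ and an initial state $x_0\in S$;
2. a finite set of colors $C$;
3. for each $x\in S$, an urn with composition $U(x)=(a_x(c))_{c\in C}$, a vector of nonnegative real numbers with positive sum;
4. a map $q:S\times C\to S$ such that $q(x,\cdot)$ is injective for each $x$.

The RUP $\{X_t\}_{t\ge0}$ with parameters $(S,C,U,q)$ starts at $x_0$. Whenever it is at $x$, it draws a color $c$ from the urn at $x$ with probability proportional to its current weight, increases that weight by one, and moves to $q(x,c)$.

Put $a(x,y)=a_x(c)$ if $q(x,c)=y$, and $a(x,y)=0$ if no color leads from $x$ to $y$. The initial total weight of the urn at $x$ is $a(x)=\sum_y a(x,y)\in(0,\infty)$. If $N_t(x,y)$ counts the transitions from $x$ to $y$ in $(X_0,\dots,X_t)$, then on $\{X_t=x\}$

$$
P(X_{t+1}=y\mid X_0,\dots,X_t)=\frac{a(x,y)+N_t(x,y)}{a(x)+\sum_z N_t(x,z)}. \tag{2}
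$$

We call the RUP *balanced* if

$$
\sum_{x\in S}a(x,y)=a(y)\qquad \forall\, y\in S, \tag{3}
$$

which is condition (5) of Trippa et al. (2011). It is *recurrent* if it a.s. visits $x_0$ infinitely often.

An *$x_0$-block* (Diaconis and Freedman 1980) is a finite sequence $b=[s_0,\dots,s_m]$, $m\ge0$, in which $s_0=x_0$ and no other term equals $x_0$. Its last state is denoted by $\varphi(b)=s_m$. Cutting the trajectory of a recurrent RUP just before each return to $x_0$ produces random blocks $B_1,B_2,\dots$, and we set $Y_n=\varphi(B_n)$. For instance, if $x_0=0$ and the trajectory begins with $0,1,2,0,0$, then $B_1=[0,1,2]$, $B_2=[0]$, $Y_1=2$ and $Y_2=0$.

## 3 The law of the last states

**Theorem 1** (Trippa et al. 2011) *Let $\{X_t\}_{t\ge0}$ be a recurrent balanced RUP on a countable set $S$, with initial state $x_0$. Then $\{Y_n\}_{n\ge1}$ is exchangeable, and its de Finetti measure is the law of a Dirichlet process with parameter $\alpha(s)=a(s,x_0)$, $s\in S$.*

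The probability of a path is a ratio of rising factorials, and the urn scheme groups its factors according to the state that is left. When the path is closed and (3) holds, the factors can also be grouped according to the state that is entered. Each group is then a Dirichlet moment, and the Dirichlet process attached to the entrances into $x_0$ is the one in the theorem.

As an example, take $S=\{0,1,2\}$ and $x_0=0$, with

$$
a(0,1)=a(1,2)=3,\qquad a(2,0)=2,\qquad a(1,0)=a(2,1)=1,
$$

and all other weights null. Condition (3) holds. The probability of the closed path $0,1,2,1,0$ is

$$
\frac33\cdot\frac34\cdot\frac13\cdot\frac15=\frac13\cdot\frac{3\cdot1}{4\cdot5}\cdot\frac33 .
$$

The left side follows the four draws. The right side collects the entrances into $0$, $1$ and $2$, in this order. Its three factors are instances of (1), with parameters $a(\cdot,0)$, $a(\cdot,1)$ and $a(\cdot,2)$.

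The proof in the Appendix consists of this regrouping and one summation. In comparison with Trippa et al. (2011), it dispenses with

1. the representation theorem of Diaconis and Freedman (1980);
2. the identification of the mixing measure by Muliere et al. (2000);
3. conjugacy and the preservation of balance under updating;
4. the induction on the blocks;
5. the need to know that the reversed process returns to $x_0$, which is implicit in the last step of their proof.

On a finite strongly connected graph, the theorem can also be obtained along the lines of Sabot and Tournier (2017, Lemma 3 and formula (3.5)). That route represents the walk as a Markov chain in a random environment and reverses the environment through its stationary distribution. It then determines the law of the cycle weights from their moments and recovers the reversed environment from these weights. The present proof keeps only the computation of the moments, and it treats finite and infinite state spaces alike.

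## 4 Final remarks

Recurrence is needed only to turn inequality (6) of the Appendix into an equality. For any balanced RUP, the same argument and (1) give

$$
P(\text{at least $n$ returns to $x_0$ occur},\ Y_1=y_1,\dots,Y_n=y_n)\le\frac{\prod_s\alpha(s)^{[k(s)]}}{\alpha(S)^{[n]}},
$$

where $k(s)$ is the number of indices $i$ with $y_i=s$. Without recurrence the inequality can be strict. For example, the RUP on $\mathbb Z$ whose only positive weights are $a(x,x+1)=1$ is balanced and never returns.

The finiteness of the color set plays no role. The proof applies to every recurrent process on a countable space that satisfies (2) and (3) with $0<a(x)<\infty$ for all $x$.

## Appendix

*Proof (Theorem 1)* Let $D_y$, $y\in S$, be independent Dirichlet processes on $S$, where $D_y$ has parameter $a(\cdot,y)$. By (3), this parameter has total mass $a(y)\in(0,\infty)$. In particular, $D_{x_0}$ has parameter $\alpha$. For a block $b=[s_0,\dots,s_m]$ put

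$$
w(b)=D_{x_0}(s_m)\prod_{j=1}^{m}D_{s_j}(s_{j-1}).
$$

Thus $w(b)$ has one factor $D_y(x)$ for each transition from $x$ to $y$ in the path $s_0,\dots,s_m,x_0$.

Fix blocks $b_1,\dots,b_n$. The event $\{B_1=b_1,\dots,B_n=b_n\}$ says that the trajectory begins with these blocks followed by $x_0$. Let $N(x,y)$ count the transitions from $x$ to $y$ in this path. Since the path is closed, it leaves each state $y$ as many times as it enters it, say $N(y)$ times. Multiplying the probabilities (2) along the path, and then applying (1) to each $D_y$ and using independence, we obtain

$$
\begin{aligned}
P(B_1=b_1,\dots,B_n=b_n)
&=\frac{\prod_{x,y}a(x,y)^{[N(x,y)]}}{\prod_y a(y)^{[N(y)]}}\\
&=\prod_y E\Big[\prod_x D_y(x)^{N(x,y)}\Big]
=E\big[w(b_1)\cdots w(b_n)\big].
\end{aligned} \tag{4}
$$

Given $\{D_y\}_{y\in S}$, consider the Markov chain that starts at $x_0$ and moves from $y$ to $x$ with probability $D_y(x)$. Then $w(b)$ is the probability that its path up to the first return to $x_0$ is $x_0,s_m,\dots,s_0$. These events are disjoint for distinct blocks, and each of them requires the first step to go to $\varphi(b)$. Hence

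$$
\sum_{b:\,\varphi(b)=y}w(b)\le D_{x_0}(y)\qquad\forall\, y\in S. \tag{5}
$$

Sum (4) over all blocks with $\varphi(b_i)=y_i$, $i=1,\dots,n$. The terms are nonnegative, so (5) gives

$$
P(Y_1=y_1,\dots,Y_n=y_n)\le E\big[D_{x_0}(y_1)\cdots D_{x_0}(y_n)\big]. \tag{6}
$$

Both sides sum to one over $(y_1,\dots,y_n)\in S^n$: the left side by recurrence, and the right side because $D_{x_0}$ is a probability measure. Therefore (6) is an equality for every $n$ and all $y_1,\dots,y_n$. This means that $\{Y_n\}_{n\ge1}$ has the law of a sequence which, given $D_{x_0}$, is i.i.d. with distribution $D_{x_0}$, as claimed. □
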